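# The Square-Root Logarithm in Cubic SESOP Is Sharp

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tupitsa's cubic SESOP replaces the exact subspace search of sequential subspace optimization by a cubic model step. With a fixed coefficient, three directions and no restarts, its error after $K$ steps is known to be $O(\sqrt{\log K}/K^2)$, whereas the known lower bound is $\Omega(K^{-2})$. We show that the upper rate is attained. Consider convex functions whose initial sublevel set has radius at most $D$ and whose Hessian is bounded by $L$ and $2H$-Lipschitz on that set. Over all dimensions, the worst-case error of the method is
$$\Theta\big(\sqrt{LHD^5\log K}\,/K^2\big),$$
provided that $L/(HD)$ exceeds a universal constant and $K$ is large in terms of this ratio. The logarithm persists when $H$ overestimates the true constant by any fixed factor. We also show that quadratic aggregation weights remove it without restarts.

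## 1 Introduction

We determine the worst-case error of a method for convex minimization that uses one gradient and at most three Hessian–vector products per step.

### 1.1 Motivation

Sequential subspace optimization (SESOP) owes its $O(K^{-2})$ rate to an orthogonality property of exact subspace minimization [2]. Tupitsa [1] replaces that minimization by a cubic model step [3]. Orthogonality then holds only approximately, and summing the defects costs a factor $\sqrt{\log K}$. He introduces restarts to remove this factor, and proves that $K^{-2}$ is optimal in a linear-span oracle model.

This leaves open whether the factor belongs to the method or to its proof. The proof only allows the gradient aggregate to grow like $\sqrt{\log K}$. To attain the bound, a function must sustain this growth over logarithmically many time scales and then turn it into a delay. We construct such a function.

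### 1.2 Related work

Table 1 compares the bounds for fixed-coefficient, three-direction methods.

**Table 1.** Worst-case error for fixed $L,H,D$. The $\Theta$ entry requires $L/(HD)$ and $K$ to be large.

| Cubic SESOP | Upper bound in [1] | Lower bound in [1] | This paper |
|---|---|---|---|
| Standard weights | $\sqrt{\log K}/K^2$ | $K^{-2}$ | $\Theta(\sqrt{LHD^5\log K}/K^2)$ |
| With restarts | $K^{-2}$ | $K^{-2}$ | – |
| Weights $(k+1)^2$ | – | $K^{-2}$ | $O((LD^2+HD^3)/K^2)$ |

**Lower bounds for subspace methods.** The closest work is by Kuruzov, Dorofeev and Gasnikov [4]. They show that stale memory prevents exact SESOP from being uniformly accelerated on strongly convex functions. Their examples are consistent with its $O(K^{-2})$ convex rate. Like them, we prescribe a trajectory and certify its steps by orthogonality. Here the Hessians must be prescribed as well, with a Lipschitz constant independent of $K$. Fitting derivatives along a chosen trajectory is also the method behind the nonconvex examples of Cartis, Gould and Toint [5].

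**Steepest descent.** Akaike [6] explained the zigzag of exact line search on quadratics through a monotone quantity. In the form given by Pronzato, Wynn and Zhigljavsky [7], the ratio of a step length to the next gradient norm never increases. Section 5 proves an approximate version of this fact for cubic SESOP on our functions.

### 1.3 Contributions and organization

- **A matching lower bound.** For every large $K$, we construct a convex function in dimension at most $K$ on which Algorithm 1 of [1] has error of order $\sqrt{\log K}/K^2$. Its problem constants are bounded independently of $K$ (Theorem 2.2).
- **The dependence on the constants.** For large $L/(HD)$ and large $K$, the coefficient of this rate is the geometric mean of $LD^2$ and $HD^3$ (Corollary 2.3). The bound in [1] has their sum.
- **A remedy without restarts.** The weights $(k+1)^2$ give $O(K^{-2})$ at the same cost per step (Theorem 2.1).

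Section 2 states the results, and Section 3 proves the upper bounds. Section 4 builds a trajectory along which the aggregate grows. Section 5 shows that the method then stalls.

## 2 The method and the main results

### 2.1 Notation and assumptions

Let $\mathcal F(L,H,D)$ be the class of pairs $(f,x^0)$, in any finite dimension, with the following properties. The function $f$ is convex and $C^2$. The set $\{f\le f(x^0)\}$ lies within distance $D$ of a minimizer $x^\star$. On this set, $\|\nabla^2f\|\le L$ and $\nabla^2f$ is $2H$-Lipschitz.

Write $\Pi_S$ for the orthogonal projector onto $S$, and put
$$g^k=\nabla f(x^k),\quad X^k=x^k-x^0,\quad \Delta_k=f(x^k)-f(x^\star),\quad d_k=\Delta_k-\Delta_{k+1}.$$

### 2.2 The algorithm and its known estimates

Cubic SESOP [1, Algorithm 1] starts with $\omega_0=1$, $z^0=h^0=g^0$ and $e^0=0$. It then repeats
$$
\begin{aligned}
\mathcal S^k&=\operatorname{span}\{g^k,X^k,z^k\},\\
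s^k&=\arg\min_{s\in\mathcal S^k}\Big\{g^k\cdot s+\tfrac12s^T\nabla^2f(x^k)s+\tfrac H3\|s\|^3\Big\},\qquad x^{k+1}=x^k+s^k,\\
e^{k+1}&=\Pi_{\operatorname{span}\{X^{k+1},z^k\}}g^{k+1},\qquad h^{k+1}=g^{k+1}-e^{k+1},\qquad z^{k+1}=z^k+\omega_{k+1}h^{k+1}.
\end{aligned}
$$
The *standard weights* are $\omega_{k+1}=(1+\sqrt{1+4\omega_k^2})/2$, so $\omega_k\asymp k+1$.

Put $\mathcal L=L+\sqrt{2HLD}$. Lemmas 2.5–2.7 of [1] apply to every subspace containing the gradient. For any positive weights, they give $d_k\ge0$ and
$$\Pi_{\mathcal S^k}\big(g^k+\nabla^2f(x^k)s^k+H\|s^k\|s^k\big)=0,\qquad \|\Pi_{\mathcal S^k}g^{k+1}\|\le2H\|s^k\|^2,\tag{2.1}$$
$$\|g^k\|^2\le3\mathcal Ld_k,\qquad \|e^{k+1}\|\le(18H)^{1/3}d_k^{2/3}.\tag{2.2}$$
Since $h^k\perp z^{k-1}$,
$$\|z^k\|^2=\sum_{i\le k}\omega_i^2\|h^i\|^2\le3\mathcal L\sum_{i\le k}\omega_i^2d_i.\tag{2.3}$$
For the standard weights, [1, Lemma 3.2] bounds the last sum by $12\mathcal LD^2+\frac{2048}3HD^3\log(k+1)$. Hence
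$$\|z^k\|^2\lesssim\mathcal L^2D^2+\mathcal LHD^3\log(k+1).\tag{2.4}$$

### 2.3 Main results

**Theorem 2.1 (Upper bounds).** On $\mathcal F(L,H,D)$, the standard weights give
$$(K+1)^2\Delta_K\lesssim\mathcal LD^2+HD^3+\sqrt{\mathcal LHD^5\log(K+1)}.$$
The weights $\omega_k=(k+1)^2$ give $(K+1)^2\Delta_K\lesssim LD^2+HD^3$. Both bounds hold for all $K\ge0$ with universal constants.

**Theorem 2.2 (Lower bound).** For every $H_0\in(0,1]$ there are $c,L_{\min}>0$ with the following property. For $L\ge L_{\min}$ and $K\ge K_0(H_0,L)$, there is a pair $(f,x^0)\in\mathcal F(2L,H_0,3)$, in dimension at most $K$, on which cubic SESOP with $H=1$ and the standard weights satisfies
$$\Delta_K\ge c\,\sqrt{L\log K}\,/K^2.$$
The Hessian of $f$ is $2H_0$-Lipschitz on the whole space.

**Corollary 2.3 (Worst-case rate).** There is a universal $C$ such that, for $L\ge CHD$ and $K$ sufficiently large in terms of $L/(HD)$, the standard weights give
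$$\sup_{\mathcal F(L,H,D)}\Delta_K\asymp\sqrt{LHD^5\log K}\,/K^2,$$
with universal constants.

*Proof.* If $L\ge HD$ and $\log K\ge L/(HD)$, then $\mathcal L\le3L$ and Theorem 2.1 gives the upper bound. For the lower bound, take $H_0=1$ and $R=D/3$, and apply Theorem 2.2 with $L/(2HR)$ in place of $L$. On the function $HR^3f(x/R)$, the method with coefficient $H$ has iterates $Rx^k$. ∎

## 3 Upper bounds

Both parts of Theorem 2.1 follow from one estimate on the interval $(k,2k]$.

*Proof of Theorem 2.1.* Let $\omega_i\asymp(i+1)^p$ with $p\in\{1,2\}$. Convexity and $h^i\perp X^i$ give
$$\Delta_i\le h^i\cdot(x^0-x^\star)+D\|e^i\|.$$
Multiply by $\omega_i$ and sum over $k<i\le2k$. By (2.2) and Hölder's inequality,
$$k^{p+1}\Delta_{2k}\lesssim D\|z^{2k}\|+DH^{1/3}k^{p+1/3}\Delta_k^{2/3}.$$
Let $U=\max_{k\le K}(k+1)^2\Delta_k$. Monotonicity and $\Delta_0\le LD^2/2$ yield
$$U\lesssim LD^2+D\max_{1\le k\le K}k^{1-p}\|z^k\|+(HD^3)^{1/3}U^{2/3}.$$
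Young's inequality replaces the last term by $HD^3$. For the standard weights, (2.4) finishes the proof.

For $\omega_i=(i+1)^2$, summation by parts in (2.3) gives
$$\|z^k\|^2\lesssim\mathcal L\sum_{i\le k}(i+1)^3\Delta_i\lesssim\mathcal LU(k+1)^2.$$
Thus $U\lesssim LD^2+HD^3+\sqrt{\mathcal LD^2U}$. The claim follows because $\mathcal LD^2\lesssim LD^2+HD^3$. ∎

## 4 A trajectory that inflates the aggregate

From now on $H=1$ and the weights are standard. The objective error will be carried by a quadratic with very small eigenvalues. We repeatedly transfer part of its value into a new direction of curvature $L$. Each transfer produces a gradient of size about $\sqrt L\,k^{-3/2}$, which adds about $L/k$ to $\|z^k\|^2$.

### 4.1 The objective and its local modifications

Choose positive constants
$$1\gg\varepsilon\gg\delta_1\gg\delta_2\gg\delta_3\gg\delta_4\gg\rho\gg\sigma\gg a,$$
each sufficiently small in terms of all earlier ones. Fix $L\ge1/(\sigma a)$. Let $t_0$ be large, and put $t_1=t_0^{3/2}$.

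In this section, implied constants depend only on $\varepsilon,\delta_1,\delta_2$. Those in $O(\varepsilon)$, $O(\sqrt\varepsilon)$ and $O(\delta_1)$ are absolute. The symbol $o(1)$ refers to $t_0\to\infty$ and is uniform over the steps.

Split $x=y+w$ between two orthogonal spaces $\mathcal Y$ and $\mathcal W$. The first has coordinates $y_j$ for $0\le j\le\lceil\log_2t_0\rceil$. The second has an orthonormal basis $n,m,v_0,c_1,v_1,c_2,v_2,\dots$ of size $O(\sqrt{t_1})$. Subscripts $j,n,m$ denote the corresponding coordinates of a vector. Define a diagonal matrix $Q$ as follows.

| Direction | Entry of $Q$ | Role |
|---|---|---|
| $y_j$ | $\lambda_j=2^{-j}/t_0$ | carries the objective error |
| $n$ | $0$ | defines the starting point $x^0=-n$ |
| $m,\ v_0$ | $0$ | used in the initial segment |
| $c_i$ | $q_i\in[0,L]$, fixed at first use | keeps the iterates apart |
| $v_i,\ i\ge1$ | $L$ | stores the growth of $z$ |

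Let $\Lambda=\operatorname{diag}(\lambda_j)$ and $f_0(x)=\frac12x^TQx+\frac\varepsilon3\|w\|^3$. Then
$$\nabla f_0=Qx+\varepsilon\|w\|w,\qquad \nabla^2f_0=Q+\varepsilon\big(\|w\|\Pi_{\mathcal W}+ww^T/\|w\|\big).\tag{4.1}$$

Fix a smooth cutoff $\chi$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. A *patch* with center $\bar w$, radius $R$, shift $\bar g\in\mathcal W$ and symmetric matrix $E$ is the function
$$\chi(\|w-\bar w\|/R)\Big[\bar g\cdot(w-\bar w)+\tfrac12(w-\bar w)^TE(w-\bar w)\Big].$$
It is *admissible* if
$$R\le\|\bar w\|/2,\qquad\|\bar g\|\le\kappa R^2,\qquad\|E\|\le\kappa R.$$
Here $\kappa$ is a small absolute multiple of $\varepsilon$, chosen so that the second and third derivatives of an admissible patch are bounded by $\varepsilon R/4$ and $\varepsilon$.

Our objective is
$$f=f_0+\text{(finitely many admissible patches)}+\Omega.$$
The function $\Omega$ equals $\frac\varepsilon3(\|x\|-\rho)_+^3$ plus one further patch, in all the variables, supported in $\{\|x\|>\rho\}$. This patch will be so small that its third derivative is at most $\varepsilon$ and $\Omega-\frac\varepsilon6(\|x\|-\rho)_+^3$ is convex.

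The first lemma shows that bounded overlap is enough to keep $f$ in the required class.

**Lemma 4.1 (Regularity).** Suppose that no point lies in the supports of more than two admissible patches. Then $f$ is convex with unique minimizer $0$, its Hessian is globally $O(\varepsilon)$-Lipschitz, and $(f,-n)\in\mathcal F(2L,O(\varepsilon),3)$. For $\|x\|<\rho$,
$$f(x)=\tfrac12x^TQx+\Psi(w),\qquad \tfrac\varepsilon2\|w\|I\preceq\nabla^2\Psi(w)\preceq3\varepsilon\|w\|I,\tag{4.2}$$
where $\Psi(0)=0$ and $\nabla\Psi(0)=0$.

*Proof.* On the support of a patch we have $\|w\|\ge R$, so its Hessian has norm at most $\varepsilon\|w\|/4$. Together with (4.1), this gives (4.2) and convexity. The two radial cubic terms have $O(\varepsilon)$-Lipschitz Hessians, and at most three patches overlap. Finally,
$$f(x)\ge\tfrac12x^TQx+\Psi(w)+\tfrac\varepsilon6(\|x\|-\rho)_+^3,\qquad f(0)=0,\qquad f(-n)\le\varepsilon.$$
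Thus $0$ is the only minimizer and the initial sublevel set has radius at most $3$. On that set $\|\nabla^2f\|\le L+O(\varepsilon)$. ∎

The next lemma lets us force a step by adjusting the Hessian.

**Lemma 4.2 (Forcing a step).** Let $A$ be symmetric, and let $s\in\operatorname{span}\{g^k,X^k\}$ have $\Pi_{\mathcal W}s\ne0$. Put
$$r=g^k+As+\|s\|s.$$
Suppose that $p\in\mathcal W$ and that $r+p$ is orthogonal to $g^k$, $X^k$ and $z^{k-1}$, where $z^{-1}=0$. Then there is a symmetric $E$ on $\mathcal W$ with $\|E\|=\|p\|/\|\Pi_{\mathcal W}s\|$ such that $s^k=s$ whenever $\nabla^2f(x^k)=A+E\succeq0$.

*Proof.* Take for $E$ a multiple of a reflection with $E\,\Pi_{\mathcal W}s=p$. Since $s\in\mathcal S^k\subseteq\operatorname{span}\{g^k,X^k,z^{k-1}\}$, the vector $s$ is stationary for the strictly convex model on $\mathcal S^k$. ∎

### 4.2 The initial segment

Let $y^{\rm in}$ have norm $\sigma$ and positive coordinates proportional to $\lambda_j^{a^2}$. We first move the iterate close to $y^{\rm in}$ and give the aggregate a component along $v_0$.

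**Lemma 4.3 (Initial segment).** There are $Z_0\gtrsim1$, an index $T=O(\log(1/\rho))$, a choice of $\Omega$, and admissible patches of radii $\varepsilon\delta_1\|w^k\|/20$ at $w^k$ for $k<T$, with the following properties. For $k<T$ we have $\|w^{k+1}\|\le(1-\sqrt\varepsilon/4)\|w^k\|$. Moreover,
$$x^T=y^{\rm in}+\xi m,\qquad \xi\ge\rho/2,\qquad \xi^2+4\sigma^2<\rho^2,$$
and $z=z^{T-1}$ satisfies
$$|z_n|\le\tfrac14,\quad z\cdot v_0\ge2Z_0,\quad |z_m|\lesssim\rho^2\log(1/\rho),\quad |z_j|\lesssim\rho\log(1/\rho)\,y_j^{\rm in}.$$

*Proof.* **Step 1: steps that can be forced.** On $\operatorname{span}\{n,m,v_0\}$, the unpatched objective is $\phi(\|w\|)$, where $\phi(u)=\frac\varepsilon3(u^3+(u-\rho)_+^3)$. Its full-space cubic step is $-\varrho w$, where
$$\phi'=\varrho\|w\|\phi''+\varrho^2\|w\|^2,\qquad\text{so}\qquad \sqrt\varepsilon/2\le\varrho\le\sqrt{2\varepsilon}.$$
This *radial step* is parallel to the gradient, so the method takes it.

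Now let $s$ lie in the same span, with $\|s+\varrho w\|\le\eta\|w\|$. Shift the gradient to $-\phi's/(\varrho\|w\|)$ and apply Lemma 4.2 with $p=-r$. The shift and $r$ are both $O(\eta\|w\|^2)$. For a sufficiently small $\eta=\eta(\varepsilon,\delta_1)$, every such step is therefore forced by an admissible patch of the stated radius.

**Step 2: create the $v_0$ component.** Force $s^0=\varrho(n\cos\eta+v_0\sin\eta)$, and then take radial steps. Measure angles from $n$ toward $v_0$. The vector $-g^0$ has angle $\eta$, and $-g^1$ has angle $-\eta'$ for some $\eta'\in(0,\eta)$. Hence
$$h^1=\|g^1\|\sin(\eta+\eta')\,(-n\sin\eta+v_0\cos\eta).$$
We have $\omega_1>1.6$, $\|g^0\|\ge\varepsilon$ and $\|g^1\|/\|g^0\|=1-O(\sqrt\varepsilon)$. It follows that
$$z^1_n<0,\qquad z^1\cdot v_0\ge\tfrac\varepsilon2\sin\eta,\qquad\|z^1\|\le6\varepsilon.$$
During the radial steps, both nonzero coordinates of $X^k$ are positive. Thus $X^k$ and $z^1$ span the plane containing the gradient, and $z^k=z^1$. Put $Z_0=\frac\varepsilon5\sin\eta$.

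**Step 3: turn toward $m$ and enter $\mathcal Y$.** Let $T$ be the first index at which radial steps would give $\|w^T\|\le\rho$. Compose each of the $\lceil2/\eta\rceil$ steps preceding index $T-1$ with a rotation by at most $\eta$, so that $w^{T-1}$ is a positive multiple of $m$. The norms $\|w^k\|$ do not change.

Take $-(\varrho+\eta)w^{T-1}+y^{\rm in}$ as the last step. Step 1 forces its $\mathcal W$ part. Including $y^{\rm in}$ requires a further gradient shift $-\phi'y^{\rm in}/(\varrho\|w\|)$ and a Hessian change that cancels the new residual. Both tend to zero with $\sigma$. They define the patch in $\Omega$. This is allowed because $(\|x\|-\rho)_+^3$ is strongly convex on a small ball about $x^{T-1}$ that does not depend on $\sigma$.

The steps modified in Step 3 have gradients $O(\rho^2)$ and weights $O(\log(1/\rho))$. Only the last adds a $\mathcal Y$ component to $z$, and that component is $O(\rho\,\omega_{T-1})\,y^{\rm in}$. The bounds on $z$ follow. ∎

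### 4.3 The slow coordinates and plain steps

All remaining steps in this section take place in $\{\|x\|<\rho\}$. We drop the iteration index and write $z=z^{k-1}$, $X=n+x$, $A=\nabla^2f_0(x)$ and $r=g+As+\|s\|s$.

Every step will have the form $s=-\alpha g+\beta X$, with $0<\alpha=o(t_0)$ and $\beta=o(1)$. It replaces $y$ by $((1+\beta)I-\alpha\Lambda)y$. Define
$$t=t_0+\sum_{i=T}^{k-1}\frac{\alpha_i}{1+\beta_i},\qquad\gamma=\|\Lambda y\|,\qquad\ell=\sqrt\gamma,\qquad Y_j=\sigma a(\lambda_jt)^{a^2}.$$
Each of these changes by a factor $1+o(1)$ in one step. The next lemma describes $y$ in terms of $t$.

**Lemma 4.4 (Slow coordinates).** If $\sigma/2\le\|y\|\le2\sigma$ and $t\le2t_1$, then
$$0<y_j\lesssim Y_je^{-\lambda_jt},\quad\gamma\asymp\frac{\sigma a}t,\quad y^T\Lambda y\asymp\sigma a\gamma,\quad\sum_jy_jY_j\lesssim\sigma^2,\quad\sum_j\lambda_jy_jY_j\lesssim\sigma a\gamma.$$

*Proof.* Use $e^{-2u}\le1-u\le e^{-u}$ on $[0,\frac12]$, and $\lambda_jt_0\le1$. Up to a factor common to all $j$, the coordinate $y_j$ lies between $(\lambda_jt)^{a^2}e^{-2\lambda_jt}$ and $(\lambda_jt)^{a^2}e^{1-\lambda_jt}$.

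The dyadic numbers $\lambda_jt$ run from at least $1$ down to $o(1)$. Hence $\sum_j(\lambda_jt)^{2a^2}e^{-c\lambda_jt}\asymp a^{-2}$ for $1\le c\le4$. With an extra factor $\lambda_jt$ or $(\lambda_jt)^2$, the sum is of order one. The common factor is therefore of order $\sigma a$, and all the claims follow. ∎

The steps will be grouped into cycles. During cycle $i$, let $\bar z$ be the projection of $z$ onto $\operatorname{span}\{v_0,\dots,v_{i-1}\}$, and let $Z=\|\bar z\|$. Before the first cycle, use $i=1$. Both $x$ and $g$ will be orthogonal to this span.

When $X_n=1$, define
$$p=p_nn-\frac{r\cdot z+p_nz_n}{Z^2}\,\bar z,\qquad p_n=-r\cdot X.\tag{4.3}$$
Then $r+p\perp X,z$. If $|z_n|\le1$ and $Z\ge Z_0$, we also have $\|p\|\lesssim|r\cdot X|+|r\cdot z|$.

A *plain step with control $b$* uses $g=\nabla f_0(x)+bn$ and $s=-\alpha(g-bX)$. Here $\alpha>0$ minimizes the cubic model with data $(g,A)$ along this ray. Thus $r\perp s$. Since $s\perp n,\bar z$, the vector $r+p$ is orthogonal to $s$, and hence to $g$. Lemma 4.2 therefore applies.

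**The approach.** From $x^T$, take plain steps with $b=0$. The iterates have the form $y+\xi m$. At the first point with $\xi\le\delta_1\ell$, set $q_1=4\ell$, add $-\delta_2\gamma c_1$ to the gradient, and take one last step by the same rule. Use patches of radius $\varepsilon\delta_1\xi/20$.

We check this phase. The Rayleigh quotient of $A$ at $g$ is at most $2\varepsilon\xi+1/t_0+4\delta_2^2\ell\le\frac12\sqrt{\|g\|}$. Hence $\alpha\sqrt{\|g\|}\in[\frac12,1]$. Inductively, $\xi\ge\delta_1\ell/2$ and $\varepsilon\xi^2\le\|g\|\le5\xi^2/\delta_1^2$. Each step multiplies $\xi$ by $1-\alpha\varepsilon\xi$, where
$$\varepsilon\delta_1/5\le\alpha\varepsilon\xi\le\sqrt\varepsilon.\tag{4.4}$$
The approach thus lasts $\Theta(\log t_0)$ steps and changes $t$ and each $y_j$ by a factor $1+o(1)$. Over these steps, $\sum\omega\|g\|\lesssim\rho^2\log(1/\rho)$.

Write $e^k=\pi X+\pi'z$. In this and all later steps of the section,
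$$z_j\leftarrow(1-\omega\pi')z_j+\omega(\lambda_j-\pi)y_j.\tag{4.5}$$
During the approach, $|\pi|+|\pi'|\lesssim\|g\|$ and $\sum\omega\lambda_j=o(1)$. Therefore
$$|z_n|\le\tfrac13,\qquad Z\ge\tfrac32Z_0,\qquad|z_m|\le\rho,\qquad|z_j|\le\tfrac14Y_j.\tag{4.6}$$
Also $r_n=0$, $|r_m|\lesssim\xi^2$ and $|r_j|\lesssim\lambda_jy_j$. Lemma 4.4 gives $\|p\|\lesssim\rho\xi^2$, so $\|E\|\lesssim\rho\xi$. The only shift has norm $\delta_2\gamma\le4\delta_2\xi^2/\delta_1^2$. All these patches are admissible.

### 4.4 The cycle

Cycle $i$ starts at a point
$$x=y+\xi m+uc_i,\qquad0<\xi\le2\delta_1\ell,\qquad\delta_2\ell/5\le u\le2\delta_2\ell,\qquad q_i=(4+o(1))\ell.\tag{4.7}$$
The approach ends at such a point with $i=1$. The cycle has three parts.

**(a) Amplification.** Take plain steps until $|u|\ge\delta_1\ell$. The first has control $b=\nu^2$, where $\nu$ comes from the preceding cycle and $\nu=0$ for $i=1$. The second has $b=\delta_3\gamma$ if $\|y\|\le\sigma$, and $b=-\delta_3\gamma$ otherwise. The others have $b=0$.

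**(b) Loading.** Set $q_{i+1}=4\ell$ and $\nu=\delta_4\ell$. Take $b=2\delta_3\gamma$ if $z_n\le0$, and $b=-2\delta_3\gamma$ otherwise. Put
$$g=\nabla f_0+bn-\delta_2\gamma c_{i+1}-\tau v_i,\qquad\alpha=\frac{1+\nu}{q_i+\varepsilon\|w\|-b},\qquad\beta=\nu+\alpha b.$$
The number $\tau>0$ is chosen below. This step cancels the $c_i$ coordinate exactly and leads to
$$x=y+\xi m+uc_{i+1}+\nu n+Vv_i,\qquad u=\alpha\delta_2\gamma,\qquad V=\alpha\tau.$$

**(c) Release.** Put $g=\nabla f_0+\nu^2n$. Choose $\alpha,\beta$ to cancel the $v_i$ and $n$ coordinates:
$$1+\beta=\alpha(L+\varepsilon\|w\|),\qquad\nu+\beta(1+\nu)=\alpha g_n.$$

The release point and its successor share one patch. It is centered at the release point and has radius $|u|/8$, shift $\nu^2n$ and $E=0$. Each of these two points also has an inner patch of radius $\nu/4$ with zero shift, which carries its matrix $E$. Every other point of a cycle has a single patch of radius $|u|/8$.

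The next proposition shows that the cycle can be repeated and records its outcome.

**Proposition 4.5 (Growth of the aggregate).** The method follows these cycles up to the first loading point with $t\ge t_1$, and the patches satisfy Lemma 4.1. Let $k_*$ be the index of that point and $i$ its cycle. Then $k_*\lesssim\sqrt{t_1}$, $\gamma\asymp\sigma a/t_1$, $f(x^{k_*})\gtrsim\sigma a\gamma$, and
$$\big\|\Pi_{\operatorname{span}\{v_1,\dots,v_{i-1}\}}z^{k_*-1}\big\|^2\gtrsim L(\sigma a)^3\log t_1.\tag{4.8}$$
The vectors $X^{k_*}$ and $z^{k_*-1}$ are orthogonal to $v_i$. In place of the loading patch at $x^{k_*}$, one can use an admissible patch for which
$$g^{k_*}\perp X^{k_*},z^{k_*-1},\qquad g^{k_*}\cdot v_i=\delta_3\gamma,\qquad\|g^{k_*}\|\asymp\gamma.\tag{4.9}$$

*Proof.* We argue by induction on the steps, maintaining (4.7) at the start of each cycle and
$$\|y\|=(1+o(1))\sigma,\quad|z_n|\le1,\quad Z\ge Z_0,\quad|z_j|\le Y_j,\quad|z_m|\xi\le\rho\ell\tag{4.10}$$
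throughout. These bounds hold initially by (4.6).

**Step 1: step sizes and time.** In part (a), both $g$ and $g-bX$ differ from $\Lambda y$ by $O(\delta_1)\gamma$. On $\operatorname{span}\{n,m,c_i\}$ the matrix $A$ has norm at most $5\ell$, and $\|\Lambda\|=o(\ell)$. Hence $\alpha\ell=1+O(\delta_1)$, and $u$ is multiplied by $-3+O(\delta_1)$. Part (a) thus has at least two and at most $O(1)$ steps. It ends with $|u|\le4\delta_1\ell$.

In part (b), $\alpha\ell=\frac14+O(\delta_1)$. We will choose $\tau$ so that
$$\tfrac12\gamma^2\le\alpha L\tau^2\le2\gamma^2.\tag{4.11}$$
Then $\tau=o(\gamma)$ and $V=o(\ell)$. At the release point, $G=g\cdot v_i$ satisfies
$$G^2\asymp L\gamma\ell,\qquad GV\asymp\gamma\ell.\tag{4.12}$$

In part (c), $\alpha=(1+o(1))/L$ and $s=-\nu X+o(\ell)$. The coordinate $\xi$ never increases, and it shrinks by a constant factor in each plain step. Thus (4.7) is restored.

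A cycle increases $t$ by $\Delta t\asymp1/\ell\asymp\sqrt{t/(\sigma a)}$. Summing over the cycles gives
$$k\lesssim\sqrt{\sigma at},\qquad\omega\ell\lesssim\sigma a,\qquad\omega\gamma\lesssim(\sigma a)^2\Delta t/t.\tag{4.13}$$
The reverse inequalities hold once $t\ge2t_0$.

**Step 2: inner products.** The coordinates of $z$ along $c_i,c_{i+1},v_i$ are $O(\omega\gamma)=o(1)$. Indeed, each has received $O(1)$ increments of size $O(\omega\gamma)$; this uses the bounds on $\pi,\pi'$ from Step 4 at earlier indices.

By (4.1), the vectors $g$ and $r$ have the following coordinate bounds:

- $O(\gamma)$ along $n,c_i,c_{i+1}$, and $O(\ell\xi)$ along $m$;
- $g_j=\lambda_jy_j$ and $|r_j|\lesssim(\lambda_j+\gamma)y_j$;
- zero along all remaining basis vectors except $v_i$.

Before the release point, $X$ and $z$ are orthogonal to $v_i$. At that point, $r\cdot v_i=O(\ell V)$ and $z\cdot v_i=O(\omega\tau)$, while $G\omega\tau\lesssim\omega\gamma^2=o(\gamma)$. Lemma 4.4, (4.10) and (4.12) now give, at every point of the cycle,
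$$
\begin{aligned}
g\cdot X&=g_n+O(a\gamma),& g\cdot z&=g_nz_n+O(\rho\gamma),& X\cdot z&=z_n+O(\sigma^2),\\
r\cdot X&=r_n+O(\rho\gamma),& r\cdot z&=r_nz_n+O(\rho\gamma),&\|X\|^2&=1+\sigma^2+o(1).
\end{aligned}\tag{4.14}
$$

**Step 3: the method takes these steps.** In a plain step $r_n=b$, so (4.3) gives $\|p\|\lesssim|b|+\rho\gamma$.

In the loading step $r_n=b+O(\delta_4\gamma)$, so (4.3) gives $\|p\|\lesssim\delta_3\gamma$. It remains to make $r+p$ orthogonal to $g$. Since $\|s\|=(\frac14+O(\delta_1))\ell$,
$$(r+p)\cdot g=\big(\tfrac{15}{16}+O(\delta_1)\big)\gamma^2-\alpha L\tau^2.$$
The left side is continuous in $\tau$ and changes sign on the interval (4.11). Choose $\tau$ to be a zero.

In the release step, $s_n=-\nu$ and $g_n=\varepsilon\|w\|\nu+\nu^2$. Also $w\cdot s=-\nu^2+o(\gamma)$ and $\|s\|=(1+O(\sigma^2))\nu$. Therefore
$$r_n=\nu^2+\varepsilon\nu\,\frac{w\cdot s}{\|w\|}-\|s\|\nu=O(\delta_4^3\gamma),\qquad r\cdot g=O(\gamma^2).$$
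Take $p\in\operatorname{span}\{n,v_i,\bar z\}$. Its first two coordinates are determined by
$$(1+\nu)p_n+Vp_v=-r\cdot X,\qquad g_np_n+Gp_v=-r\cdot g.$$
Since $\gamma=o(G)$, we get $p_n=O(\delta_4^3\gamma)$ and $p_v=o(\gamma)$. Choose the component along $\bar z$ so that $r+p\perp z$. Then $\|p\|\lesssim\delta_4^3\gamma$.

We now check admissibility. In (a) and (b) we have $\|\Pi_{\mathcal W}s\|\ge|u|\gtrsim\ell$, and in (c) we have $\|\Pi_{\mathcal W}s\|\ge\nu$. The two inner patches thus have $\|E\|\lesssim\delta_4^2\ell$ and radius of order $\delta_4\ell$. The other patches have $\|E\|\lesssim\delta_3\ell$ and radius of order $\ell$. Their shifts are $O(\delta_3\gamma)$, except at the loading point. There the shift is at most $2\delta_2\gamma$ and the radius is at least $\delta_1\ell/8$. The order in which the constants were chosen makes every patch admissible.

Apart from the inner patches, the supports are pairwise disjoint:

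- Before the cycles, this follows from the decrease of $\|w\|$ in Lemma 4.3 and (4.4). The patches of Lemma 4.3 also stay away from the cycles, where $\|w\|=o(1)$.
- An approach center $\xi m$ and a cycle center are at distance at least $\max\{|u|,\varepsilon\delta_1\xi/5\}$.
- Two cycle centers are at distance at least $\frac12\max\{|u|,|u'|\}$. Either they use different vectors $c_i$, or $u'/u$ is a product of factors close to $-3$.

The two inner patches have centers at distance $(1+o(1))\nu$, so they are disjoint. They lie in the region where the shared patch is linear. Lemma 4.1 therefore applies, and every prescribed iterate has exactly its prescribed gradient and Hessian. Later choices of $q_i$ concern coordinates that vanish at earlier steps. By Lemma 4.2, the method takes the prescribed steps.

**Step 4: the two controls.** Over one cycle, $\log\|y\|$ changes by
$$\sum\beta+O(a\ell/\sigma)=\delta_3\ell\big(\pm1\pm\tfrac12+O(\delta_1)\big).$$
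The first sign is the one chosen in (a), and it determines the sign of the change. Thus $\|y\|=(1+o(1))\sigma$ persists.

Let $g^\perp,z^\perp$ be the components of $g,z$ orthogonal to $X$. Then
$$h^k=g^\perp-\pi'z^\perp,\qquad\pi'=\frac{g\cdot z^\perp}{\|z^\perp\|^2},\qquad\pi=\frac{(g-\pi'z)\cdot X}{\|X\|^2}.$$
We have $\|z^\perp\|\ge Z$. By (4.14), $g\cdot z^\perp=O(\rho\gamma)$ and $z_n^\perp=O(\sigma^2)$. Consequently,
$$|\pi'|\lesssim\rho\gamma/Z^2,\qquad|\pi|\lesssim\gamma,\qquad h^k_n=\sigma^2\big(g_n+O(\rho\gamma)\big).\tag{4.15}$$
The weights within a cycle agree up to a factor $1+o(1)$. Hence one cycle changes $z_n$ by
$$\omega\sigma^2\gamma\big(\pm\delta_3\pm2\delta_3+O(\delta_4)\big).$$
This time the sign chosen in (b) determines the sign of the change. Thus $|z_n|\le\frac12$ persists.

**Step 5: the coordinates $z_m$ and $z_j$.** Over a cycle, $|z_m|\xi/\ell$ is multiplied by a factor bounded away from $1$ from above, and is increased by at most $o(1)$. It starts below $2\delta_1\rho$, so it stays below $\rho$.

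By (4.5), (4.13) and (4.15), one cycle increases $|z_j|/Y_j$ by at most
$$\Big(-\frac{|z_j|}{2Y_j}+O(\sigma^2)\Big)\frac{a^2\Delta t}t+O(\sigma a)\,\lambda_je^{-\lambda_jt}\Delta t.$$
The negative contribution comes from the growth of $Y_j$. The first term is $o(1)$, and it is negative whenever $|z_j|/Y_j\ge\frac14$. The second sums to $O(\sigma a)$ over all cycles. Hence $|z_j|\le Y_j/2$.

**Step 6: growth.** Let $\zeta\le Z$ be the norm of the projection of $z$ onto $\operatorname{span}\{v_1,\dots,v_{i-1}\}$. Each step multiplies $\bar z$ by $1-\omega\pi'$. By (4.15), $Z^2$ and $\zeta^2$ each lose at most $O(\rho\,\omega\gamma)$ in a cycle.

The release step leaves the coordinate $(1+o(1))\omega G$ along $v_i$. By (4.12), both squares therefore gain an amount of order $L\omega^2\gamma\ell$.

While $t\le2t_0$, the total loss is $O(\rho)$ by (4.13), so $Z\ge Z_0$. Afterwards the gain is of order $L\sigma a\,\omega\gamma\ge\omega\gamma$, which dominates the loss. The net gain per cycle is then at least of order $L(\sigma a)^3\Delta t/t$. This completes the induction, and summation proves (4.8).

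The bounds on $k_*$, $\gamma$ and $f(x^{k_*})$ follow from (4.13), Lemma 4.4 and (4.2). For (4.9), take $E=0$ and the shift $p+\delta_3\gamma v_i$, where $p$ is given by (4.3) with $\nabla f_0$ in place of $r$. The estimates of Step 2 give $\|p\|\lesssim\rho\gamma$, so this patch is admissible. ∎

## 5 A large aggregate makes the method stall

The function is now fixed, and we prescribe no further steps. The aggregate has become too long to turn quickly. We show that the method consequently zigzags like steepest descent.

*Proof of Theorem 2.2.* Choose $\varepsilon$ so that the Hessian Lipschitz constant in Lemma 4.1 is at most $2H_0$. Let $L_{\min}=1/(\sigma a)$. For a large constant $M$, put
$$N=K/\sqrt{L\log K},\qquad t_1=MKN.$$
Take the function of Proposition 4.5, with the final patch (4.9). Both $k_*$ and the dimension are $o(K)$.

In this proof, implied constants may depend on $\varepsilon,\dots,a$, but not on $L,M,K$. The symbol $o(1)$ refers to $K\to\infty$ with $L,M$ fixed. Freeze $\gamma\asymp1/t_1$ and $\ell=\sqrt\gamma$ at their values at $k_*$.

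Write $\Gamma_k=\|g^k\|$, $\hat z^k=z^k/\|z^k\|$ and
$$s^k=-\alpha_kg^k+\beta_kX^k+\beta_k'\hat z^k,\qquad\Theta_k=L\alpha_k\Gamma_k/\Gamma_{k+1}.$$
Stationarity (2.1) gives $\Gamma_k\lesssim L\|s^k\|$ and
$$(s^k)^T\nabla^2f(x^k)s^k+\|s^k\|^3=-g^k\cdot s^k\le\Gamma_k\|s^k\|.$$
In particular, $\|\nabla^2f(x^k)s^k\|^2\le2L\Gamma_k\|s^k\|$. With Taylor's formula, we obtain
$$\|s^k\|^2\le\Gamma_k\lesssim L\|s^k\|,\qquad\Gamma_{k+1}^2\lesssim L\Gamma_k\|s^k\|.\tag{5.1}$$

We prove by induction for $k_*\le k<K$ that
$$|\beta_k|+|\beta_k'|\lesssim\alpha_k\Gamma_k\asymp\|s^k\|,\qquad\Theta_k\le\bar\Theta.\tag{5.2}$$
The constant $\bar\Theta$ is fixed in Step 3, and $M$ is chosen after it. The implied constants in (5.2) will not depend on $\bar\Theta$. Those in Steps 1 and 4 may depend on it.

**Step 1: consequences of the earlier steps.** Suppose that (5.2) holds for $k_*\le i<k$, where $k\le K$. For these indices, (5.1) gives
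$$L\|s^i\|\asymp\Gamma_i\asymp\Gamma_{i+1}.\tag{5.3}$$
By (2.2) and convexity,
$$\sum_{i=k_*}^{k-1}\Gamma_i^2\lesssim L\big(f(x^{k_*})-f(x^k)\big)\le L\Gamma_{k_*}\sum_{i=k_*}^{k-1}\|s^i\|\lesssim\gamma\sum_{i=k_*}^{k-1}\Gamma_i.$$
Cauchy–Schwarz and (5.3) now yield
$$\sum_{i=k_*}^k\Gamma_i\lesssim K\gamma,\qquad\Gamma_k\lesssim\sqrt K\gamma.\tag{5.4}$$
In particular, $\Gamma_k=o(\ell)$, $N\Gamma_k=o(1)$ and $\|x^k-x^{k_*}\|=o(1)$. Hence
$$f(x^k)\ge f(x^{k_*})-\Gamma_{k_*}\|x^k-x^{k_*}\|\ge\tfrac12f(x^{k_*})\gtrsim\gamma.\tag{5.5}$$

We also have $\|z^k-z^{k_*-1}\|\lesssim K^2\gamma\lesssim\sqrt{L\log K}/M$. For large $M$, the projection in (4.8) therefore keeps at least half its norm. Comparing with (2.4), we get
$$\|z^k\|\asymp\sqrt{L\log K},\qquad(\hat z^k)^TQ\hat z^k\gtrsim L,\tag{5.6}$$
with constants independent of $\bar\Theta$. Finally, (2.1), or (4.9) when $k=k_*$, gives
$$|g^k\cdot X^k|\lesssim\Gamma_k^2,\qquad|g^k\cdot\hat z^k|\lesssim N\Gamma_k^2.\tag{5.7}$$
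The second bound uses $z^k=z^{k-1}+\omega_kh^k$ and $\omega_k/\|z^k\|\lesssim N$.

**Step 2: the gradient coefficient controls the step.** Drop the index $k$. The iterate satisfies $\|x\|<\rho$ and $\|w\|=o(1)$, so (4.2) applies. By convexity,
$$g\cdot X=g\cdot x+g_n\ge f(x)-O(\|w\|^2).$$
The left side is $o(\gamma)$ by (5.4) and (5.7). Thus (5.5) forces $\|w\|\gtrsim\ell$.

Put $B=\nabla^2f(x)+\|s\|I$ and $\mu=X^TBX$. Since $QX=Qx=g-\nabla\Psi(w)$, (4.2) gives
$$\|BX\|\lesssim\|w\|+\|s\|\lesssim\mu,\qquad\ell\lesssim\mu=o(1).$$
Take the inner products of $\Pi_{\mathcal S^k}(g+Bs)=0$ with $X$ and with $\hat z$. Using (5.6) for the second, we obtain
$$|\beta|\lesssim|\alpha|\Gamma+|\beta'|+|g\cdot X|/\ell,\qquad|\beta'|\lesssim|\alpha|\Gamma+\mu|\beta|+|g\cdot\hat z|.$$
The last term in each bound is $o(\Gamma)=o(\|s\|)$. It follows that $|\beta|+|\beta'|+\|s\|\lesssim|\alpha|\Gamma$. Moreover,
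$$0<-g\cdot s=(1+o(1))\,\alpha\Gamma^2\le\Gamma\|s\|.$$
This proves the first part of (5.2).

**Step 3: the initial ratio.** Let $k=k_*$, and let $v_i$ be the direction in (4.9). Since $h^k=g^k$,
$$s^k\cdot v_i=\delta_3\gamma\big(-\alpha_k+\beta_k'\omega_k/\|z^k\|\big)=-(1+o(1))\,\alpha_k\delta_3\gamma.$$
We have $L(s^k\cdot v_i)^2\le-g^k\cdot s^k\lesssim\alpha_k\gamma^2$, so $L\alpha_k\lesssim1$. Also $\Gamma_{k+1}\ge\|\Lambda y^{k+1}\|\ge\gamma-\|s^k\|/t_0\gtrsim\gamma$. Hence $\Theta_{k_*}$ is bounded by a constant. Let $\bar\Theta$ be twice that constant.

**Step 4: the ratio is almost nonincreasing.** Let $k>k_*$, and put $\Gamma=\Gamma_k$ and $S=\|s^k\|$. By (5.1) and (5.3),
$$\|s^{k-1}\|\asymp\Gamma/L\lesssim S,\qquad\Gamma_{k+1}\lesssim LS.$$
Taylor expansion about $x^k$ and symmetry of the Hessian give
$$s^k\cdot(g^k-g^{k-1})=s^{k-1}\cdot(g^{k+1}-g^k)+O(\Gamma S^2).\tag{5.8}$$

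We expand the four products using (2.1), (5.2) and (5.7). We also use $\|X^k-X^{k-1}\|\lesssim\Gamma$ and $\|\hat z^k-\hat z^{k-1}\|\lesssim N\Gamma$. With $\mathcal E=\Gamma S(S+N\Gamma)$, the result is
$$
\begin{aligned}
s^k\cdot g^k&=-\alpha_k\Gamma^2+O(\mathcal E),& s^k\cdot g^{k-1}&=O(\mathcal E),\\
s^{k-1}\cdot g^{k+1}&=-\alpha_{k-1}\,g^{k-1}\cdot g^{k+1}+O(\mathcal E),& s^{k-1}\cdot g^k&=O(\mathcal E).
\end{aligned}
$$
For example, the error in $s^{k-1}\cdot g^{k+1}$ is at most of order $(\Gamma/L)(S^2+N\Gamma\,\Gamma_{k+1})\lesssim\mathcal E$.

Substitute these expansions into (5.8). Cauchy–Schwarz and $\Gamma S\lesssim\alpha_k\Gamma^2$ give
$$\Theta_k\big(1-O(S+N\Gamma)\big)\le\Theta_{k-1}.$$
Since $S\le\sqrt\Gamma=o(1)$, we first obtain $\Theta_k\le2\bar\Theta$. By (5.1), this improves the bound on $S$ to $S\lesssim\Gamma/L$. Hence $\Theta_k\le(1+O(N\Gamma_k))\Theta_{k-1}$. Multiplying these inequalities and using (5.4), we get
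$$\Theta_k\le\Theta_{k_*}\exp\big(O(NK\gamma)\big)=\Theta_{k_*}\exp\big(O(1/M)\big)\le\bar\Theta$$
for sufficiently large $M$. This completes the induction.

Inequality (5.5) at $k=K$ now gives
$$\Delta_K\gtrsim\gamma\asymp\frac{\sqrt{L\log K}}{MK^2}.$$
The implied constants and $M$ depend only on $H_0$. ∎

## 6 Conclusion

The factor $\sqrt{\log K}$ in [1, Theorem 3.4] cannot be reduced by a better analysis. Replacing exact subspace minimization by a cubic model, with the gradient correction of [1] and the standard weights, really does lose the inverse-square rate. Restarts restore it, and so do quadratic weights. Exact model solutions pass the residual test of [1, Proposition 4.8], so the unrestarted, fixed-coefficient rate in that proposition is sharp as well.

Our hard function and its dimension depend on $K$. The lower bound does not cover backtracking, the optional previous-step direction, or small values of $L/(HD)$. We do not know whether the logarithm occurs in those settings or in a fixed dimension.
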